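\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vc}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hin}{h^{\mathrm{in}}}
\newcommand{\hout}{h^{\mathrm{out}}}
\newcommand{\var}{\operatorname{Var}}

\title{The largest extremal index with a given stable tail dependence function, and the $D^{(d)}(u_n)$ condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the local dependence condition $D^{(d)}(u_n)$, the extremal index of a stationary sequence equals $\ell_d(\vc)-\ell_{d-1}(\vc)$, where $\ell_d$ is the stable tail dependence function of $d$ consecutive observations. We ask which functions $\ell_d$ can appear in this formula. We show that the largest extremal index of a stationary sequence with a prescribed $\ell_d$ is the value of a minimum cut problem, and that $\ell_d$ is compatible with $D^{(d)}(u_n)$ exactly when the usual runs declustering is a minimum cut. Every bivariate model is compatible, but standard models fail in higher dimensions. The trivariate logistic model is compatible if and only if its parameter is at least $2-\log 2/\log(3/2)$, and we compute its largest extremal index for every parameter. No nondegenerate logistic model is compatible when $d\geq5$. A H\"usler--Reiss model is compatible at all scales if and only if the covariance matrix of its increments is circulant.
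\end{abstract}

\section{Introduction}

Heat waves, floods and market crashes consist of several extreme observations close together in time. For a stationary sequence $\{X_t\}$, this tendency is summarized by the extremal index $\theta\in[0,1]$. Under suitable conditions, $1/\theta$ is the mean size of a cluster \cite{Leadbetter}, and $\theta$ is the probability that an exceedance is the last one of its cluster \cite{OBrien}. Our aim is to determine how large $\theta$ can be when the tail dependence of $d$ consecutive observations is known.

The usual route from $d$ observations to $\theta$ is the $D^{(d)}(u_n)$ condition of \cite{CHM}, which says that a cluster is over after $d-1$ consecutive non-exceedances. Estimators based on it are studied in \cite{Hsing,Suveges,FF}. Ferreira and Ferreira \cite{FF} characterize the condition for moving maxima with known coefficients, and express $\theta$ through tail dependence coefficients. Cai \cite{Cai} develops a test for the condition and shows that it implies
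\begin{equation}\label{eq:cai}
\theta=\ell_d(\vc)-\ell_{d-1}(\vc),
\end{equation}
where $\ell_s$ is the stable tail dependence function of $(X_1,\dots,X_s)$. That paper also suggests estimating $\theta$ through an estimator of $\ell_d$.

Suppose that we fit a model to $\ell_d$ and insert it in \eqref{eq:cai}. Is there any stationary sequence that has this $\ell_d$ and satisfies $D^{(d)}(u_n)$? One might expect so. The condition forbids only patterns that span more than $d$ observations, and these seem free to be chosen.

We show that the answer can be negative, and we characterize when it is positive. The characterization follows from an exact formula for the largest extremal index compatible with $\ell_d$. The right side of \eqref{eq:cai} is the rate at which a window of $d-1$ observations enters the region where its maximum exceeds the threshold. This rate is the classical runs upper bound for $\theta$, cf.\ \cite{OBrien}. A larger region may be entered less often, and then it gives a better bound. We prove that the infimum of these bounds is the extremal index of a max-stable sequence with the prescribed $\ell_d$. No regularity of $\ell_d$ is needed. It follows that for many logistic and H\"usler--Reiss models, \eqref{eq:cai} is false for \emph{every} stationary sequence having that $\ell_d$.

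To our knowledge, neither the compatibility question nor the sharp bound has been studied before. Max-stable sequences with a prescribed spectral tail process are constructed in \cite{Janssen,DHS}. There the dependence at all lags is given, whereas we have to choose the dependence beyond lag $d-1$. The bounds in \cite{ES} concern the extremal index of a vector-valued sequence, and those in \cite{SS} concern max-stable laws with given extremal coefficients. Bounds under overlapping marginals, without stationarity or homogeneity, are treated in \cite{Ruschendorf}. Our duality step is a homogeneous version of the max-flow min-cut theorem \cite{FordFulkerson}, which is extended to measurable spaces in \cite{Lovasz}. The idea of using values below the threshold to delimit clusters appears in \cite{LT}.

Section \ref{sec:main} states the sharp bound and the characterization. Section \ref{sec:ex} applies them to four families of models, and Section \ref{sec:con} concludes. The longer proofs are in Appendices \ref{sec:proof} and \ref{sec:lem}.

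\section{The sharp bound and the $D^{(d)}(u_n)$ condition}\label{sec:main}

\subsection{Preliminary results}

Let $\{X_t\}_{t\ge1}$ be strictly stationary with a continuous marginal distribution function $F$. Write $M_{i,j}=\max_{i\le t\le j}X_t$, and let $u_n=u_n(\tau)$ satisfy $n(1-F(u_n))\to\tau$. The sequence has extremal index $\theta$ if $\P(M_{1,n}\le u_n)\to e^{-\theta\tau}$ for all $\tau>0$. Let $\alpha_{n,l}$ be the maximum of
\[
\Big|\P\big(\max_{t\in I\cup I'}X_t\le u_n\big)-\P\big(\max_{t\in I}X_t\le u_n\big)\P\big(\max_{t\in I'}X_t\le u_n\big)\Big|
\]
over $I,I'\subset\{1,\dots,n\}$ with $\min I'-\max I\ge l$. The following conditions are always understood to hold for every $\tau>0$.

\smallskip
\emph{Condition $D(u_n)$.} We have $\alpha_{n,l_n}\to0$ for some $l_n\to\infty$ with $l_n=o(n)$.

\emph{Condition $D^{(d)}(u_n)$.} There are $l_n$ and $r_n\to\infty$ with $r_n=o(n)$, $l_n=o(r_n)$, $n\alpha_{n,l_n}/r_n\to0$ and
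\[
n\P(X_1>u_n\ge M_{2,d},\ M_{d+1,r_n}>u_n)\to0 .
\]

Put $Y_t=1/(1-F(X_t))$. When the limit exists, the stable tail dependence function of $s$ consecutive observations is
\[
\ell_s(x)=\lim_{u\to\infty}u\,\P\big(\max_{t\le s}x_tY_t>u\big),\qquad x\in[0,\infty)^s .
\]

\begin{proposition}[\cite{CHM}, Corollary 1.3; \cite{Cai}, Theorem 2.1]\label{prop:cai}
If $D(u_n)$ and $D^{(d)}(u_n)$ hold and $\ell_d$ exists, then the extremal index exists and is given by \eqref{eq:cai}.
\end{proposition}

Fix $d\ge2$ and a $d$-variate stable tail dependence function $\ell$. We recall some standard facts from Chapter 6 of \cite{dHF}. There is a nonnegative random vector $Z$ with $\E Z_i=1$, called a generator, such that $\ell(x)=\E\max_ix_iZ_i$. It may be chosen with $Z_1+\dots+Z_d=d$. The exponent measure
\[
\nu=\int_0^\infty\P(rZ\in\cdot)\,r^{-2}\,dr\qquad\text{on } E_d=[0,\infty)^d\setminus\{0\}
\]
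depends only on $\ell$. If $\ell_d=\ell$, then $u\P((Y_1,\dots,Y_d)/u\in\cdot)$ converges to $\nu$ on bounded continuous functions vanishing near the origin.

We call a Borel function $f$ \emph{homogeneous} if $f(ry)=rf(y)$ for all $r>0$, and \emph{scale invariant} if $f(ry)=f(y)$. For homogeneous $f\ge0$ and scale invariant $h\ge0$,
\begin{equation}\label{eq:polar}
\E[h(Z)f(Z)]=\int h\,\I\{f>1\}\,d\nu=\int h\,\I\{f\ge1\}\,d\nu .
\end{equation}
In particular, the quantities defined below do not depend on the choice of $Z$.

For a vector $y=(y_1,\dots,y_d)$, write
\[
y'=(y_1,\dots,y_{d-1}),\qquad y''=(y_2,\dots,y_d),
\]
and let $|\cdot|$ be the maximum norm. An \emph{extension} of $\ell$ is a stationary sequence as above with $\ell_d=\ell$. We do not require $\ell_s$ to exist for $s>d$. If $\ell$ has an extension, then
\begin{equation}\label{eq:shift}
\ell(x,0)=\ell(0,x),\qquad x\in[0,\infty)^{d-1},
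\end{equation}
and we assume \eqref{eq:shift} from now on. It says that the images of $\nu$ under $y\mapsto y'$ and $y\mapsto y''$ agree on $E_{d-1}$. We denote this common measure by $\nu'$. The right side of \eqref{eq:cai} is
\[
\Delta(\ell):=\E|Z|-\E|Z'|=\E\big(|Z''|-|Z'|\big)_+ .
\]

\subsection{The largest extremal index}

Let $\mathcal H$ be the set of homogeneous $f:[0,\infty)^{d-1}\to[0,\infty)$ with $\E f(Z')<\infty$. For $N\in\mathcal H$, define
\[
J(N)=\E\big(N(Z'')-N(Z')\big)_+=\nu\{N(y')\le1<N(y'')\}.
\]
Thus $J(N)$ is the rate, per exceedance, at which a window of $d-1$ observations enters the region $\{N>1\}$. This region contains all windows with an exceedance if $N\ge|\cdot|$. We set
\begin{equation}\label{eq:bar}
\bar\theta(\ell)=\inf\{J(N):N\in\mathcal H,\ N\ge|\cdot|\}.
\end{equation}
The choice $N=|\cdot|$ is runs declustering, and it shows that $\bar\theta(\ell)\le\Delta(\ell)$.

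If we view $y$ as an edge from $y'$ to $y''$ with capacity $\nu(dy)$, then \eqref{eq:bar} is a minimum cut problem. We define a \emph{flow} to be a scale invariant $h:E_d\to[0,1]$ such that
\begin{equation}\label{eq:flow}
\E[h(Z)f(Z'')]\ge\E[h(Z)f(Z')]\qquad\text{for all }f\in\mathcal H .
\end{equation}
Its value is $V(h)=\E[h(Z)(|Z''|-|Z'|)]$. In our construction, $h(y)$ will be the probability that the block $y$ belongs to the rising phase of its cluster. Condition \eqref{eq:flow} says that such a phase can end, but cannot begin, at a nonzero window.

\begin{theorem}\label{thm:main}
Let $\ell$ be any $d$-variate stable tail dependence function satisfying \eqref{eq:shift}.
\begin{itemize}
\item[(a)] If an extension of $\ell$ has extremal index $\theta$, then $\theta\le\bar\theta(\ell)$.
\item[(b)] There is a max-stable extension of $\ell$ that satisfies $D(u_n)$ and has extremal index $\bar\theta(\ell)$.
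\item[(c)] $\bar\theta(\ell)=\max\{V(h):h\text{ is a flow}\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{sec:proof}. Part (a) needs no mixing condition.

\subsection{Compatibility with the $D^{(d)}(u_n)$ condition}

We call $\ell$ \emph{admissible} if it has an extension satisfying $D(u_n)$ and $D^{(d)}(u_n)$. These are exactly the functions to which Proposition \ref{prop:cai} can apply.

\begin{theorem}\label{thm:adm}
Under \eqref{eq:shift}, the following are equivalent.
\begin{itemize}
\item[(i)] $\ell$ is admissible.
\item[(ii)] $\bar\theta(\ell)=\Delta(\ell)$.
\item[(iii)] For every $f\in\mathcal H$,
\[
\E\big[f(Z'')-f(Z');\,|Z''|>|Z'|\big]+\E\big[(f(Z'')-f(Z'))_+;\,|Z''|=|Z'|\big]\ge0 .
\]
\item[(iv)] There is a flow $h$ such that, $\nu$-a.e., $h=1$ where $|y''|>|y'|$ and $h=0$ where $|y''|<|y'|$.
\end{itemize}
The extension in (i) can be taken max-stable. If $\P(Z_i=Z_j>0)=0$ for all $i\ne j$, it can also be taken mixing in the sense of ergodic theory.
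\end{theorem}

This theorem is also proved in Appendix \ref{sec:proof}.

\begin{corollary}\label{cor}
Every bivariate stable tail dependence function is admissible. In any dimension, $\ell$ is admissible if $h_0(y)=\I\{y_d>y_1\}$ is a flow.
\end{corollary}

\begin{proof}
For $d=2$, \eqref{eq:shift} is automatic, and the only competitors in \eqref{eq:bar} are $N(w)=cw$ with $c\ge1$. They give $J(N)=c\Delta(\ell)$, so (ii) holds. For the second claim, $|y''|>|y'|$ implies $y_d>y_1$, and $|y''|<|y'|$ implies $y_d<y_1$. Hence (iv) holds with $h=h_0$.
\end{proof}

\begin{remark}
The simplest obstruction is the following. Given a window of $d-1$ values, $\ell$ determines the probability that the preceding value exceeds all of them, and the probability that the next value does. If these add up to more than one, both events must sometimes occur together. Then $D^{(d)}(u_n)$ fails at a threshold just above the maximum of the window. Lemma \ref{lem:block} gives a family of inequalities of this kind.
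\end{remark}

\begin{remark}
The test in \cite{Cai} looks for a decrease of $\Delta(\ell_s)$ over a range $d\le s\le s_0$ chosen in advance. An inadmissible $\ell_d$ tells us how far to look. Since $\Delta(\ell_s)$ is non-increasing in $s$, Proposition \ref{prop:upper} gives $\Delta(\ell_s)\le\ell_s(\vc)/s\le J(N)+\E N(Z')/s$ whenever $\ell_s$ exists. So if $N\ge|\cdot|$ and $J(N)<\Delta(\ell_d)$, a decrease occurs in the range as soon as $s_0>\E N(Z')/(\Delta(\ell_d)-J(N))$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Moving maxima}

The gap between $\Delta(\ell)$ and $\bar\theta(\ell)$ can be arbitrarily close to one, already for $d=3$. Let $X_t=\max_{0\le j\le m}c_j\epsilon_{t-j}$, where the $\epsilon_t$ are independent unit Fr\'echet variables, $c_j>0$ and $\sum_jc_j=1$. Then $\theta=\max_jc_j$. With $c_j=0$ for other indices, $\E f(Z)=\sum_jf(c_j,c_{j+1},c_{j+2})$ for homogeneous $f\geq0$.

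Suppose that the ratios $c_{j+1}/c_j$, $0\le j<m$, are distinct. The points $(c_j,c_{j+1})$, $-1\le j\le m$, then lie on distinct rays, so we can choose $N\ge|\cdot|$ equal to $\theta$ at each of them. This gives $J(N)=\theta$, and hence $\bar\theta(\ell_3)=\theta$. For $c=(0.4,0.1,0.2,0.3)$ we get $\bar\theta=0.4$ and $\Delta=0.5$. With $k$ coefficients close to $1/k$, separated by pairs of very small ones, $\bar\theta$ is close to $1/k$ and $\Delta$ is close to one.

\subsection{Markov tail chains}

The extremes of many Markov chains are described by a multiplicative random walk \cite{Smith}. Let $A_1,A_2,\dots$ be i.i.d., nonnegative and with mean one, and put
\begin{equation}\label{eq:markov}
Z=(1,\ A_1,\ A_1A_2,\ \dots,\ A_1\cdots A_{d-1}).
\end{equation}
If $A_1$ has a positive density on $(0,\infty)$, the walk can return above a threshold after any number of steps below it. A sequence with this tail chain therefore satisfies no $D^{(d)}(u_n)$ condition. Yet the failure of $D^{(d)}(u_n)$ can never be read from $\ell_d$.

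\begin{proposition}
The function $\ell$ generated by \eqref{eq:markov} is admissible for every $d\ge2$.
\end{proposition}

\begin{proof}
Let $B=(1,A_2,\dots,A_2\cdots A_{d-1})$. Then $Z''=A_1B$, and $B$ has the law of $Z'$, so \eqref{eq:shift} holds. A cyclic relabelling of the $A_i$ shows that $(Z',Z_d)$ has the law of $(B,A_1B_{d-1})$. Hence, for $f\in\mathcal H$,
\[
\E\big[h_0(Z)(f(Z'')-f(Z'))\big]=\E\big[f(B)(A_1-1)\I\{A_1B_{d-1}>1\}\big].
\]
This is nonnegative, because $A_1$ is independent of $B$ and $\E[A_1-1;A_1>x]\ge0$ for every $x$. Now apply Corollary \ref{cor}.
\end{proof}

\subsection{The logistic model}

Let $\ell(x)=(x_1^{1/\alpha}+\dots+x_d^{1/\alpha})^\alpha$ with $0<\alpha<1$. Smaller $\alpha$ means stronger dependence, and $\Delta(\ell)=d^\alpha-(d-1)^\alpha$.

\begin{theorem}\label{thm:log}
For the logistic model, the following hold.
\begin{itemize}
\item[(a)] For $d=3$, $\ell$ is admissible if and only if
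\[
\alpha\ge\alpha_*:=2-\frac{\log2}{\log(3/2)}\approx0.2905 .
\]
For every $\alpha\in(0,1)$ we have $\bar\theta(\ell)=\min_{b\ge1}\Phi(b)$, where
\[
\Phi(b)=(2+b)^\alpha+(1+2b)^\alpha-(3b)^\alpha-2(1+b)^\alpha+(2b)^\alpha .
\]
\item[(b)] For $d=4$, $\ell$ is inadmissible if $\alpha<3-\log2/\log(4/3)\approx0.59$, and admissible if $\alpha\ge3/4$.
\item[(c)] For $d\ge5$, $\ell$ is inadmissible for every $\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

The optimal rule in (a) is $N(w)=\max\{w_1,w_2,b^\alpha\min(w_1,w_2)\}$. It ends a cluster when two consecutive values are below the threshold and at least one of them is below a second, lower threshold. As $\alpha\to0$,
\[
\frac{\Phi(b)}{\alpha b^\alpha}\to\log\Big(\frac43+\frac{2b}{3(1+b)^2}\Big)
\]
uniformly in $b\ge1$. Thus $\bar\theta/\Delta\to\log(4/3)/\log(3/2)\approx0.71$.

\subsection{The H\"usler--Reiss model}

Let $\Sigma=(\rho_{|i-j|})$ be a positive definite Toeplitz matrix of order $d-1$. Take $\xi\sim N(0,\Sigma)$ and put
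\[
W_i=\xi_1+\dots+\xi_{i-1},\qquad Z_i=\exp\{W_i-\var(W_i)/2\},\qquad i=1,\dots,d .
\]
This generates the H\"usler--Reiss function \cite{HR}, which we denote by $\ell_\Sigma$. It satisfies \eqref{eq:shift}. The matrix $\Sigma$ is circulant if $\rho_j=\rho_{d-1-j}$ for $1\le j\le d-2$, which is automatic when $d=3$.

\begin{theorem}\label{thm:hr}
Let $d\ge3$.
\begin{itemize}
\item[(a)] If $\Sigma$ is circulant, then $\ell_{t\Sigma}$ is admissible for all $t>0$.
\item[(b)] If $\Sigma$ is not circulant, then $\ell_{t\Sigma}$ is inadmissible for all sufficiently small $t>0$.
\item[(c)] If $\rho_1\ge\dots\ge\rho_{d-2}$ and $\rho_1>\rho_{d-2}$, then $\ell_{t\Sigma}$ is inadmissible for all $t>0$.
\end{itemize}
\end{theorem}

For example, the Brown--Resnick sequence \cite{KSH} with variogram $t|j|^\beta$, $0<\beta<2$, has increment covariances $\frac t2\{(j+1)^\beta-2j^\beta+(j-1)^\beta\}$ for $j\ge1$. These are strictly increasing if $\beta<1$, zero if $\beta=1$, and strictly decreasing if $\beta>1$. Hence for every $d\ge4$, its $\ell_d$ is admissible if $\beta=1$. It is inadmissible if $\beta>1$, and also if $\beta<1$ and $t$ is small.

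\section{Conclusion}\label{sec:con}

For $d\ge3$, the $D^{(d)}(u_n)$ condition restricts the tail dependence within $d$ consecutive observations, and Theorem \ref{thm:adm} gives the exact restriction. When a model violates it, formula \eqref{eq:cai} overstates the extremal index of every extension by at least $\Delta(\ell)-\bar\theta(\ell)>0$. Admissibility should therefore be checked before a parametric model for $\ell_d$ is used in that formula.

Some questions remain. We have not evaluated the criterion for the four-dimensional logistic model between the two bounds of Theorem \ref{thm:log}(b), nor for every H\"usler--Reiss model at a fixed scale. It would also be useful to estimate a near-optimal $N$ from data. For inadmissible $\ell_d$, the rate $J(N)$ is then closer to $\theta$ than the runs formula with the same window length.

\begin{thebibliography}{99}\small
\bibitem{Cai} Cai, J.-J. Statistical inference on $D^{(d)}(u_n)$ condition and estimation of the extremal index. arXiv:1911.06674.
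\bibitem{CHM} Chernick, M.R., Hsing, T. and McCormick, W.P. (1991). Calculating the extremal index for a class of stationary sequences. \emph{Adv. Appl. Probab.} 23, 835--850.
\bibitem{dHF} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\bibitem{DHS} Dombry, C., Hashorva, E. and Soulier, P. (2018). Tail measure and spectral tail process of regularly varying time series. \emph{Ann. Appl. Probab.} 28, 3884--3921.
\bibitem{ES} Ehlert, A. and Schlather, M. (2008). Capturing the multivariate extremal index: bounds and interconnections. \emph{Extremes} 11, 353--377.
\bibitem{Fan} Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.
\bibitem{FF} Ferreira, H. and Ferreira, M. (2018). Estimating the extremal index through local dependence. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 54, 587--605.
\bibitem{FordFulkerson} Ford, L.R. and Fulkerson, D.R. (1956). Maximal flow through a network. \emph{Canad. J. Math.} 8, 399--404.
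\bibitem{Hsing} Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence. \emph{Ann. Statist.} 21, 2043--2071.
\bibitem{HR} H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.
\bibitem{Janssen} Jan{\ss}en, A. (2019). Spectral tail processes and max-stable approximations of multivariate regularly varying time series. \emph{Stochastic Process. Appl.} 129, 1993--2009.
\bibitem{KS} Kabluchko, Z. and Schlather, M. (2010). Ergodic properties of max-infinitely divisible processes. \emph{Stochastic Process. Appl.} 120, 281--295.
\bibitem{KSH} Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.
\bibitem{LT} Laurini, F. and Tawn, J.A. (2003). New estimators for the extremal index and other cluster characteristics. \emph{Extremes} 6, 189--211.
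\bibitem{Leadbetter} Leadbetter, M.R. (1983). Extremes and local dependence in stationary sequences. \emph{Z. Wahrsch. Verw. Gebiete} 65, 291--306.
\bibitem{Lovasz} Lov\'asz, L. (2021). Flows on measurable spaces. \emph{Geom. Funct. Anal.} 31, 402--437.
\bibitem{OBrien} O'Brien, G.L. (1987). Extreme values for stationary and Markov sequences. \emph{Ann. Probab.} 15, 281--291.
\bibitem{Ruschendorf} R\"uschendorf, L. (1991). Bounds for distributions with multivariate marginals. In \emph{Stochastic Orders and Decision under Risk}, IMS Lecture Notes 19, 285--310.
\bibitem{Smith} Smith, R.L. (1992). The extremal index for a Markov chain. \emph{J. Appl. Probab.} 29, 37--45.
\bibitem{SS} Strokorb, K. and Schlather, M. (2015). An exceptional max-stable process fully parameterized by its extremal coefficients. \emph{Bernoulli} 21, 276--302.
\bibitem{Suveges} S\"uveges, M. (2007). Likelihood estimation of the extremal index. \emph{Extremes} 10, 41--55.
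\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proof}

Theorems \ref{thm:main} and \ref{thm:adm} rest on three propositions. For a finite or infinite sequence $y$, we write $w_t=(y_t,\dots,y_{t+d-2})$ for its window at time $t$.

\begin{proposition}\label{prop:upper}
For every extension of $\ell$, every $N\in\mathcal H$ with $N\ge|\cdot|$, and every $s\ge d$,
\[
\limsup_{u\to\infty}u\,\P\big(\max_{t\le s}Y_t>u\big)\le\E N(Z')+sJ(N).
\]
\end{proposition}

\begin{proof}
The measures $u\P((Y_1,\dots,Y_s)/u\in\cdot)$ give mass at most $s/x$ to $\{|y|>x\}$. Take a sequence $u\to\infty$ that attains the upper limit. By Prokhorov's theorem and a diagonal argument, the measures converge along a subsequence to some $\tilde\nu$ on $E_s$, on bounded continuous functions vanishing near the origin. By stationarity, every block of $d$ consecutive coordinates has image $\nu$ on $E_d$ under $\tilde\nu$.

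The portmanteau theorem bounds the upper limit by $\tilde\nu\{|y|\ge1\}$. If $|y|\ge1$, then $N(w_t)\ge1$ for some $t\le s-d+2$. Splitting according to the first such $t$ gives
\begin{align*}
\tilde\nu\{|y|\ge1\}&\le\nu\{N(y')\ge1\}+(s-d+1)\,\nu\{N(y')<1\le N(y'')\}\\
&=\E N(Z')+(s-d+1)J(N).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:dual}
The supremum of $V(h)$ over all flows is attained and equals $\bar\theta(\ell)$.
\end{proposition}

\begin{proof}
We use the following case of the minimax theorem in \cite{Fan}. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If $L:\mathcal K\times\mathcal C\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_{\mathcal K}\inf_{\mathcal C}L=\inf_{\mathcal C}\max_{\mathcal K}L$.

Choose $Z$ with $\sum_iZ_i=d$, so that any function of $Z$ extends to a scale invariant function. Let $\mathcal K$ be the set of $[0,1]$-valued elements of $L^\infty$ of the law of $Z$, with the weak$^*$ topology. Let $\mathcal C=\mathcal H$ and
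\[
L(h,f)=V(h)+\E\big[h(Z)(f(Z'')-f(Z'))\big].
\]
Then $\max_hL(h,f)=J(|\cdot|+f)$. Since $\mathcal H$ is a cone, $\inf_fL(h,f)$ equals $V(h)$ if $h$ is a flow, and $-\infty$ otherwise.
\end{proof}

We next rewrite the flow condition. On $\{y'\ne0\}$, the pair $(|y'|,y/|y'|)$ maps $\nu$ to the product of $r^{-2}dr$ and a finite measure. Disintegrating this finite measure and rescaling gives a conditional law $\Pi(w,dy)$ of $y$ given $y'=w$ that commutes with scaling. The same applies to $y''$. For scale invariant $h:E_d\to[0,1]$, let $\hout(w)$ and $\hin(w)$ be the conditional means of $h$ given $y'=w$ and given $y''=w$, respectively. Both are scale invariant. By \eqref{eq:polar},
\begin{equation}\label{eq:div}
\E\big[h(Z)(f(Z'')-f(Z'))\big]=\int_{\{f>1\}}(\hin-\hout)\,d\nu',\qquad f\in\mathcal H .
\end{equation}
Taking $f=|\cdot|\,\I\{\hout>\hin\}$, we see that $h$ is a flow if and only if $\hout\le\hin$ holds $\nu'$-a.e.

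Let $T$ denote the left shift on sequences.

\begin{proposition}\label{prop:Q}
Let $h$ be a flow. There is a $\sigma$-finite measure $Q$ on $[0,\infty)^{\mathbb N}\setminus\{0\}$ with the following properties.
\begin{itemize}
\item[(1)] $Q(rA)=Q(A)/r$ and $Q(T^{-1}A)=Q(A)$ for all $r>0$ and all Borel sets $A\not\ni0$.
\item[(2)] The block $(y_1,\dots,y_d)$ has image $\nu$ on $E_d$.
\item[(3)] $Q\{\max_{t\le s}y_t>1\}\ge(s-d+1)V(h)$ for all $s\ge d$.
\end{itemize}
\end{proposition}

\begin{proof}
We build the sequences from a Markov chain of overlapping blocks. Each block carries a mark $\sigma\in\{0,1\}$, which can change only from $1$ to $0$.

After changing $\hin$ on a null cone, we may assume $\hout\le\hin$ everywhere. Put $\lambda=\hout/\hin$, with $0/0=0$, and
\[
\Pi_1(w,dy)=\frac{h(y)\Pi(w,dy)}{\hout(w)},\qquad \Pi_0(w,dy)=\frac{(1-h(y))\Pi(w,dy)}{1-\hout(w)} .
\]
Where a denominator vanishes, use $\Pi$ instead. Define a sub-Markov kernel $K$ on $E_d\times\{0,1\}$ as follows. At $(y,\sigma)$, let $w=y''$. If $w=0$, the chain stops. Otherwise the new mark $\tilde\sigma$ equals $1$ with probability $\sigma\lambda(w)$, and the new block is drawn from $\Pi_{\tilde\sigma}(w,\cdot)$.

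Let $\mu=(h\nu)\otimes\delta_1+((1-h)\nu)\otimes\delta_0$, and let $\mu_0$ be its restriction to $\{y'=0\}$. Start the chain from $\mu$. On $\{\tilde\sigma=1\}$, the window $w$ has measure $\lambda\hin\nu'=\hout\nu'$. On $\{\tilde\sigma=0\}$ it has the remaining measure $(1-\hout)\nu'$. Therefore $\mu K$ is the restriction of $\mu$ to $\{y'\ne0\}$, that is,
\begin{equation}\label{eq:balance}
\mu K+\mu_0=\mu .
\end{equation}

A trajectory of the chain defines a marked sequence $(y_t,\sigma_t)_{t\ge1}$, in which the state at time $t$ is $((y_t,\dots,y_{t+d-1}),\sigma_t)$. If the chain stops, all later values and marks are set to zero. Write $P_\mu$ for the resulting measure on marked sequences, and similarly for other initial measures. Let $R$ insert $(0,0)$ at the front of a marked sequence, and set
\[
Q=P_\mu+\sum_{j\ge1}P_{\mu_0}\circ R^{-j}.
\]
Under each term of the sum, the first $d$ values vanish. So the first marked block has image $\mu$ on $E_d\times\{0,1\}$, which proves (2). The scaling property holds because $K$ commutes with scaling. Off the zero sequence, $P_\mu\circ T^{-1}=P_{\mu K}$. Hence, by \eqref{eq:balance},
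\[
Q\circ T^{-1}=P_{\mu K}+P_{\mu_0}+\sum_{j\ge1}P_{\mu_0}\circ R^{-j}=Q
\]
off the zero sequence. This proves (1). It also gives $Q\{y_t>x\}=1/x$, so $Q$ is $\sigma$-finite.

The set $\{t:\sigma_t=1\}$ is an interval. The following sum therefore telescopes:
\[
\sum_{t=1}^{s-d+1}\sigma_t\big(\I\{|w_{t+1}|>1\}-\I\{|w_t|>1\}\big)\le\I\{\max_{t\le s}y_t>1\}.
\]
By shift invariance of the marked measure and \eqref{eq:polar}, each summand has integral $V(h)$. This proves (3), and we now discard the marks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (c) is Proposition \ref{prop:dual}. For (a), cover $\{1,\dots,n\}$ by $\lceil n/s\rceil$ blocks of length $s$. Proposition \ref{prop:upper} gives
\[
1-e^{-\theta\tau}=\lim_{n\to\infty}\P\big(\max_{t\le n}Y_t>n/\tau\big)\le\tau\big(J(N)+\E N(Z')/s\big).
\]
Let $s\to\infty$, divide by $\tau$, and let $\tau\to0$. This yields $\theta\le J(N)$ for every $N$ in \eqref{eq:bar}.

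For (b), apply Proposition \ref{prop:Q} to a flow of value $\bar\theta=\bar\theta(\ell)$. We use the standard passage from $Q$ to a max-stable sequence, cf.\ \cite{DHS}. Take a Poisson process with intensity $Q$, and let $X_t$ be the largest $t$-th coordinate of its points. Then
\[
\P(X_t\le z_t,\ t\le s)=\exp\big(-Q\{y_t>z_t\text{ for some }t\le s\}\big).
\]
So $\{X_t\}$ is stationary and max-stable with unit Fr\'echet margins, $u_n\sim n/\tau$, and $\ell_s(x)=Q\{\max_{t\le s}x_ty_t>1\}$. In particular $\ell_d=\ell$. Propositions \ref{prop:upper} and \ref{prop:Q}(3) show that
\[
e_s:=\ell_s(\vc)-s\bar\theta=o(s).
\]
Hence $\P(M_{1,n}\le u_n)=\exp(-\ell_n(\vc)/u_n)\to e^{-\bar\theta\tau}$.

If $I\subset[1,k]$ and $I'\subset[k+1,n]$, the difference in the definition of $\alpha_{n,l}$ is at most
\[
Q\big\{\max_{t\le k}y_t>u_n,\ \max_{k<t\le n}y_t>u_n\big\}=(e_k+e_{n-k}-e_n)/u_n .
\]
Thus, for all $l\ge1$,
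\begin{equation}\label{eq:alpha}
\alpha_{n,l}\le3\max_{s\le n}|e_s|/u_n\to0,
\end{equation}
and $D(u_n)$ holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adm}]
Under (i), Proposition \ref{prop:cai} and Theorem \ref{thm:main}(a) give $\Delta(\ell)\le\bar\theta(\ell)$, hence (ii).

Assume (ii), and take the max-stable extension just constructed. The differences
\[
\ell_s(\vc)-\ell_{s-1}(\vc)=Q\{y_1>1\ge\max_{2\le t\le s}y_t\}
\]
are non-increasing in $s$. Their averages tend to $\bar\theta(\ell)$, which is their value at $s=d$. They are therefore constant for $s\ge d$. It follows that $e_s$ is bounded and that
\begin{equation}\label{eq:null}
Q\big\{y_1>x\ge\max_{2\le t\le d}y_t,\ \sup_{t>d}y_t>x\big\}=0,\qquad x>0 .
\end{equation}
Take $r_n=\lfloor n^{1/2}\rfloor$ and $l_n=\lfloor n^{1/4}\rfloor$. Then $n\alpha_{n,l_n}/r_n\to0$ by \eqref{eq:alpha}. By \eqref{eq:null}, the event in $D^{(d)}(u_n)$ requires two distinct Poisson points, one with $y_1>u_n$ and one with $\max_{t\le r_n}y_t>u_n$. The expected number of such pairs is at most $r_n/u_n^2=o(1/n)$. This proves (i).

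The function $\varepsilon\mapsto J(|\cdot|+\varepsilon f)$ is convex. By dominated convergence, its right derivative at zero is the left side of (iii). Hence (ii) and (iii) are equivalent. Finally, $V(h)\le\Delta(\ell)$, with equality exactly when $h$ takes the values prescribed in (iv). So (ii) and (iv) are equivalent by Theorem \ref{thm:main}(c). The mixing statement is Lemma \ref{lem:mix}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
The logistic exponent measure lives on $(0,\infty)^d$. In the coordinates $s_i=y_i^{-1/\alpha}$, it satisfies
\begin{equation}\label{eq:s}
\nu\{s_i<v_i\text{ for some }i\}=(v_1+\dots+v_d)^\alpha .
\end{equation}
Differentiation shows that any $m$ coordinates have density proportional to $S^{\alpha-m}$, where $S$ is their sum. Given these coordinates, the probability that $k$ others exceed $v_1,\dots,v_k$ is
\begin{equation}\label{eq:cond}
\Big(\frac{S}{S+v_1+\dots+v_k}\Big)^{m-\alpha}.
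\end{equation}

\emph{Step 1: necessary conditions.} The functions $p_{i,j}$ of Lemma \ref{lem:block} are continuous and the densities are positive, so the lemma applies at $x=\vc$. There $p_{i,j}=(m/(m+i+j))^{m-\alpha}$. Thus admissibility requires
\[
\Big(\frac{d-1}{d}\Big)^{m-\alpha}\ge\frac{d-m}{d-m+1},\qquad1\le m\le d-1 .
\]
The cases $(d,m)=(3,2)$ and $(4,3)$ give the necessary conditions in (a) and (b). For $d\ge5$, the inequality fails at $m=3$, because
\[
\Big(\frac{d-1}{d}\Big)^{3-\alpha}<\Big(\frac{d-1}{d}\Big)^2<\frac{d-3}{d-2}.
\]
The last inequality is equivalent to $d^2-5d+2>0$. This proves (c).

In the remaining steps we use functions $h$ with $h(y_d,\dots,y_1)=1-h(y_1,\dots,y_d)$ a.e. Let $\check w$ be the reversal of $w$. By exchangeability, $\hin(w)=1-\hout(\check w)$, so
\begin{equation}\label{eq:D}
D_h(w):=\hin(w)-\hout(w)=1-\hout(w)-\hout(\check w).
\end{equation}
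We put $\gamma=d-1-\alpha$ and $g(x)=x^{-\gamma}$.

\emph{Step 2: $d=3$ and $\alpha\ge\alpha_*$.} For $b\ge1$, let $N_b(w)=\max\{w_1,w_2,b^\alpha\min(w_1,w_2)\}$. The set $\{N_b(y')\le1\}$ is the union of $\{(s_1,s_2)\ge(1,b)\}$ and $\{(s_1,s_2)\ge(b,1)\}$. The set $\{N_b(y')\le1,N_b(y'')\le1\}$ is the union of $\{s\ge(1,b,1)\}$ and $\{s\ge(b,1,b)\}$. Inclusion--exclusion for the complements, together with \eqref{eq:s}, gives $J(N_b)=\Phi(b)$. In particular $\bar\theta\le\Phi(b)$.

By \eqref{eq:cond} and \eqref{eq:D}, the function $h_0=\I\{s_3<s_1\}$ has $D_{h_0}(w)=\chi(t)$, where $t=\min(s_1,s_2)/\max(s_1,s_2)$ and
\[
\chi(t)=\Big(\frac{1+t}{2+t}\Big)^\gamma+\Big(\frac{1+t}{1+2t}\Big)^\gamma-1=g(\tfrac32+v)+g(\tfrac32-v)-1,\qquad v=\frac1{1+t}-\frac12 .
\]
Since $g$ is strictly convex, $\chi$ is strictly decreasing on $[0,1]$. Moreover, $\chi(1)=2(2/3)^\gamma-1$ is nonnegative exactly when $\alpha\ge\alpha_*$. In that case $h_0$ is a flow, so $\ell$ is admissible and $\bar\theta=\Phi(1)$.

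\emph{Step 3: $d=3$ and $\alpha<\alpha_*$.} We modify $h_0$ to obtain a flow of value $\Phi(b)$ for some $b$. Let $\omega(t)=g(1+t)$. Direct integration and concavity of $x^\alpha$ give
\[
\int_0^1\chi\omega\,dt=\frac{2^\alpha-(1+3^\alpha)/2}{1-\alpha}>0 .
\]
As $\chi(1)<0$, there is $c\in(0,1)$ with $\int_c^1\chi\omega\,dt=0$, and then $\chi>0$ on $[0,c]$. Put $\Omega=\int_c^1\omega\,dt$ and define the antisymmetric function
\[
\psi(t,z)=\frac{(\chi(t)-\chi(z))\,\omega(t)\,\omega(z)\,(1+t+z)^{\gamma+1}}{\gamma\Omega}\,\I\{c<t<1,\ c<z<1\}.
\]
Let $h=h_0+\psi(s_1/s_2,s_3/s_2)$.

To show $0\le h\le1$, it suffices to prove $\psi(t,z)\le1$ for $c<t<z<1$. Since $1<\gamma<2$,
\[
\chi(0)-\chi(1)=\gamma\int_1^{3/2}\frac{dx}{x^{\gamma+1}}-\gamma\int_{3/2}^2\frac{dx}{x^{\gamma+1}}
\le\gamma\int_1^{3/2}\frac{dx}{x^2}-\gamma\int_{3/2}^2\frac{dx}{x^3}=\frac{17\gamma}{72}<\frac\gamma4 .
\]
The difference $\chi(t)-\chi(1)$ is a power series in $v^2$ with nonnegative coefficients and no constant term. Hence $\chi(t)-\chi(1)\le4v^2(\chi(0)-\chi(1))\le\gamma v^2$. Also $\Omega\ge\int_t^1(1+x)^{-2}dx=v$ and $\omega(t)\omega(z)\le g(1+t+z)$. Together these give
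\[
\psi(t,z)\le v(2+t)=\frac{(1-t)(2+t)}{2(1+t)}\le1 .
\]

Given $(s_1,s_2)$ with $s_1/s_2=t$, the ratio $z=s_3/s_2$ has density $\gamma(1+t+z)^{-\gamma-1}/\omega(t)$. For $c<t<1$, the modification therefore increases $\hout(w)$ by
\[
\Omega^{-1}\int_c^1(\chi(t)-\chi(z))\,\omega(z)\,dz=\chi(t),
\]
and for other $t$ it has no effect. By \eqref{eq:D}, $D_h=0$ a.e.\ where $\min(s_1,s_2)/\max(s_1,s_2)>c$, and $D_h>0$ elsewhere. Thus $h$ is a flow. With $N=N_{1/c}$, the set where $D_h$ vanishes is, up to a null set, $\{N>|\cdot|\}$.

Since $N$ is symmetric and non-decreasing, $h_0=1$ where $N(y'')>N(y')$, and $h_0=0$ where $N(y'')<N(y')$. The same holds for $h$, because $N(y')=N(y'')=c^{-\alpha}y_2$ wherever $h\ne h_0$. Applying \eqref{eq:div} to $f=N-|\cdot|$, we get
\[
\Phi(1/c)=J(N)=\E\big[h(Z)(N(Z'')-N(Z'))\big]=V(h)\le\bar\theta .
\]
This completes (a).

\emph{Step 4: $d=4$ and $\alpha\ge3/4$.} Let $h=1$ if $s_4$ is the smallest coordinate, $h=0$ if $s_1$ is, and $h=\I\{s_3+s_4<s_1+s_2\}$ otherwise. By Theorem \ref{thm:adm}(iv), it suffices to show $D_h\ge0$. Up to scaling and reversal, a window has $s$-coordinates $(1,x,z)$ with $x,z>1$, or $(z,1,x)$ with $x\ge z>1$. Put $S=1+x+z$. In both cases \eqref{eq:cond} gives $1-\hout(w)=g(S+1)/g(S)$. The quantity $1-\hout(\check w)$ equals $g(2S-2)/g(S)$ in the first case, and $g(2+2x)/g(S)\ge g(2S-2)/g(S)$ in the second. So
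\[
D_h(w)\ge a_1^{-\gamma}+a_2^{-\gamma}-1,\qquad a_1=2-2/S,\quad a_2=1+1/S .
\]
Let $\kappa=\gamma/(\gamma+1)\le9/13$. Since $a_1+2a_2=4$, H\"older's inequality gives
\[
1+2^\kappa\le(a_1^{-\gamma}+a_2^{-\gamma})^{1-\kappa}\,4^\kappa .
\]
Now $2^{9/13}<(1+\sqrt5)/2$, so $4^\kappa\le1+2^\kappa$. Hence $D_h\ge0$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hr}]
Let $\P^{(a)}$ be the probability with density $Z_a$ with respect to $\P$, and let $\eta_i=\log(Z_{i+1}/Z_i)$. Under $\P^{(a)}$, the vector $\eta$ is Gaussian with covariance $\Sigma$ and means
\begin{equation}\label{eq:mean}
\E^{(a)}\eta_i=\tfrac12\{\Gamma(i-a)-\Gamma(i+1-a)\},\qquad\Gamma(j)=\var(W_{|j|+1}).
\end{equation}
This is also the law of $(\log(y_{i+1}/y_i))_i$ under $\nu$ given $y_a$. Put $q=d-2$.

\emph{Part (a).} It suffices to treat $t=1$. For $f\in\mathcal H$ there is $\tilde f\ge0$ with $f(Z')=Z_1\tilde f(\eta_1,\dots,\eta_q)$ and $f(Z'')=Z_2\tilde f(\eta_2,\dots,\eta_{q+1})$. Let $S=\sum_i\eta_i$, so that $h_0(Z)=\I\{S>0\}$. All rows of $\Sigma$ have the same sum $c=\var(S)/(d-1)>0$. Thus $S$ has covariance $c$ with each $\eta_i$, and $\E^{(2)}S=\E^{(1)}S+c$. With \eqref{eq:mean}, this shows that $(\eta_2,\dots,\eta_{q+1},S)$ has under $\P^{(2)}$ the law of $(\eta_1,\dots,\eta_q,S+c)$ under $\P^{(1)}$. Hence $h_0$ satisfies \eqref{eq:flow}, and Corollary \ref{cor} applies.

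For (b) and (c) we have $q\ge2$. Let $\sum_{j=1}^q\phi_j\xi_{q+1-j}$ be the best linear predictor of $\xi_{q+1}$ from $\xi_1,\dots,\xi_q$. By the Toeplitz property, that of $\xi_1$ from $\xi_2,\dots,\xi_{q+1}$ is $\sum_j\phi_j\xi_{1+j}$. The $\phi_j$ do not change when $\Sigma$ is multiplied by $t$. Set $\delta_j=\phi_j-\phi_{q+1-j}$. The Yule--Walker equations give
\begin{equation}\label{eq:yw}
\Sigma_q\delta=(\rho_j-\rho_{q+1-j})_{j=1}^q,
\end{equation}
where $\Sigma_q$ is the leading $q\times q$ submatrix. So $\Sigma$ is circulant if and only if $\delta=0$. The densities are positive and the functions $p_{i,j}$ are continuous, so Lemma \ref{lem:block} applies at every $x\in(0,\infty)^m$.

We first show that admissibility of $\ell_{t\Sigma}$ for a single $t$ implies
\begin{equation}\label{eq:mono}
\delta_1\le\delta_2\le\dots\le\delta_q=-\delta_1 .
\end{equation}
Fix $1\le j<q$. Take $m=q+1$ and $\log x=-K(\mathbf e_{j+1}+\mathbf e_{q+1-j})$, where $K>0$ and the $\mathbf e_i$ are unit vectors. The first and last coordinates of $x$ equal $|x|=1$. Given this block, the logarithms of the preceding and of the following value are each Gaussian. Their variances do not depend on $K$, and both have mean
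\[
K(\phi_j-\phi_{j+1}+\phi_{q-j}-\phi_{q+1-j})+O(1)=K(\delta_j-\delta_{j+1})+O(1).
\]
If $\delta_j>\delta_{j+1}$, then $p_{1,0}(x)+p_{0,1}(x)\to0$ as $K\to\infty$. The lemma requires this sum to be at least one, which proves \eqref{eq:mono}.

\emph{Part (c).} Here $\delta\ne0$, so \eqref{eq:yw} gives $\sum_j\delta_j(\rho_j-\rho_{q+1-j})=\delta^\top\Sigma_q\delta>0$. Both factors change sign under $j\mapsto q+1-j$. Under \eqref{eq:mono} the first is non-decreasing, while the second is non-increasing. Every term would then be nonpositive, a contradiction.

\emph{Part (b).} Suppose $\ell_{t\Sigma}$ is admissible along a sequence $t\to0$. Lemma \ref{lem:block} with $m=q$ and $x=\vc$ gives
\begin{equation}\label{eq:two}
p_{2,0}+p_{1,1}+p_{0,2}\ge p_{1,0}+p_{0,1}.
\end{equation}
The conditional means of the $\eta_i$ are $O(t)$, and their standard deviations are of order $\sqrt t$. The probabilities in \eqref{eq:two} therefore converge to centred Gaussian orthant probabilities, and the right side tends to one.

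The partial correlation of $\eta_1$ and $\eta_{q+1}$ is $\phi_q\in(-1,1)$. As $p_{1,1}$ is the conditional probability of $\{\eta_1\ge0,\eta_{q+1}\le0\}$, it tends to $\arccos(\phi_q)/(2\pi)$. Next, $p_{0,2}$ is the probability of $\{\eta_q\le0,\eta_q+\eta_{q+1}\le0\}$ given $\eta_1=\dots=\eta_{q-1}=0$. By the Durbin--Levinson recursion, this pair, centred and rescaled, has the law of
\[
\big(G_1,\ (1+\phi_1)G_1+(1-\phi_q^2)^{1/2}G_2\big)
\]
for independent standard normal $G_1,G_2$. So $p_{0,2}\to(\pi-\vartheta)/(2\pi)$, where $\vartheta\in(0,\pi)$ and $\cot\vartheta=(1+\phi_1)(1-\phi_q^2)^{-1/2}$. By reversal, $p_{2,0}$ has the same limit.

In the limit, \eqref{eq:two} reads $\vartheta\le\frac12\arccos\phi_q$. Since $\cot(\frac12\arccos\phi_q)=(1+\phi_q)(1-\phi_q^2)^{-1/2}$, this means $\delta_1=\phi_1-\phi_q\ge0$. With \eqref{eq:mono} it forces $\delta=0$, so $\Sigma$ is circulant.
\end{proof}

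\section{Two lemmas}\label{sec:lem}

Let $\ell$ be admissible, and let $Q$ be the measure used in the proof of (ii)$\Rightarrow$(i) in Theorem \ref{thm:adm}. Apply \eqref{eq:null} at all rational levels and all shifts. For $Q$-almost every $y$, we obtain
\begin{equation}\label{eq:valley}
\min(y_i,y_j)\le\max_{i<t<j}y_t\qquad\text{whenever }j-i\ge d .
\end{equation}

Fix $1\le m\le d-1$. Let $\nu_m$ be the image of $\nu$ on $E_m$ under any $m$ consecutive coordinates. For $i,j\ge0$ with $i+j\le d-m$, let $p_{i,j}(x)$ be the conditional probability under $\nu$, given $(y_{i+1},\dots,y_{i+m})=x$, that none of $y_1,\dots,y_{i+m+j}$ exceeds $|x|$.

\begin{lemma}\label{lem:block}
If $\ell$ is admissible, then for $\nu_m$-almost every $x$,
\[
\sum_{i+j=d-m}p_{i,j}(x)\ \ge\sum_{i+j=d-m-1}p_{i,j}(x).
\]
\end{lemma}

\begin{proof}
Put $k=d-m$. Take a sequence $y$ satisfying \eqref{eq:valley}, with $x=(y_{k+1},\dots,y_{k+m})\ne0$. Let $L$ and $R$ be the numbers of consecutive values at most $|x|$ directly to the left and to the right of this block, each capped at $k$. Let $n_r$ be the number of pairs $(i,j)$ with $0\le i\le L$, $0\le j\le R$ and $i+j=r$.

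We claim that $n_k\ge n_{k-1}$. If $L=k$, this follows from the injection $(i,j)\mapsto(i+1,j)$, and the case $R=k$ is symmetric. Otherwise, a run of $L+m+R$ values is flanked on both sides by values above its maximum. Then \eqref{eq:valley} gives $L+R\le k-2$, so $n_{k-1}=0$.

Now integrate $n_k\ge n_{k-1}$ with respect to $Q$ over $\{x\in B\}$, for a Borel set $B$ bounded away from zero. By Proposition \ref{prop:Q}(1) and (2), the integral of $n_r$ is $\int_B\sum_{i+j=r}p_{i,j}\,d\nu_m$ for $r\le k$. Since $B$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:mix}
If $\ell$ is admissible and $\P(Z_i=Z_j>0)=0$ for all $i\ne j$, then the max-stable sequence defined by $Q$ is mixing.
\end{lemma}

\begin{proof}
A stationary max-stable sequence is mixing if and only if its tail dependence coefficient at lag $n$ tends to zero \cite{KS}. We must therefore show that $Q\{y_1>1,y_n>1\}\to0$. By \eqref{eq:valley}, this measure is at most $Q\{|w_t|>1\text{ for all }t\le n\}$. The latter decreases to $Q(G)$, where $G=\{|w_t|>1\text{ for all }t\}$.

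The sets $G\subset T^{-1}G$ have the same finite measure, so $Q$ restricted to $G$ is shift invariant. By \eqref{eq:valley}, for each $x>0$ the events $\{|w_t|>x\ge|w_{t+1}|\}$, $t\ge1$, are disjoint up to null sets. Within $G$ they have equal measure, so they are null. Thus on $G$ the sequence $|w_t|$ is stationary and non-decreasing, and hence constant almost everywhere. A constant positive sliding maximum requires two equal positive values at distance at most $d-1$. By assumption this has measure zero, so $Q(G)=0$.
\end{proof}

\end{document}
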